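\documentclass[aps,pre,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\eg}{\epsilon_{\rm g}}
\newcommand{\emin}{\epsilon_{\min}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{On-Line Learning of Arbitrary Unlearnable Rules by a Simple Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a simple perceptron that sees each example once, and stores
only its weight vector and a few scalars, can reach its best possible
generalization error when nothing is known about the teacher. For inputs
uniform on the sphere in $N$ dimensions, any fixed accuracy $\varepsilon$ and
large $N$, we prove that it can, for every teacher, from
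$N^{O(1/\varepsilon^2)}$ examples. The learning rule is stochastic gradient
ascent with an adaptive weight decay, started from a very long random vector.
It is restarted a number of times that depends on $\varepsilon$ but not on $N$.
The same rule brings a machine with any fixed number of hidden units within
$\varepsilon$ of its global optimum, with no additional units. For the simple
perceptron the order of the exponent is optimal: on a teacher with several
reversed wedges, every rule of the Hebbian, perceptron or AdaTron form needs
$N^{\Omega(1/\varepsilon^2)}$ steps.
\end{abstract}
\maketitle

\section{INTRODUCTION}

An on-line student adjusts its weights after each example and then discards
the example. The Hebbian, perceptron and AdaTron algorithms all do this in the
same way. They add to the weight vector a multiple of the current input, with
a coefficient determined by the label and by the student's own internal
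potential. We call such rules \emph{local}. They need no more memory than the
student itself, and their behavior is well understood when the teacher is
another simple perceptron \cite{KC,BR}.

Much less is known when no student can reproduce the teacher. Inoue and
Nishimori \cite{IN}, following their work with Kabashima \cite{INK}, examined a
teacher whose transfer function has a reversed wedge of width $a$. They showed
by an asymptotic analysis that the AdaTron rule with a suitably decreasing
learning rate converges to the best possible error when $a>a_{\rm c2}\simeq0.80$.
For smaller $a$ the best student is not parallel to the teacher, and they left
the task of finding it open. They also pointed out that a realistic rule cannot
use the parameters of the teacher. Behind both points lies a general question.
\emph{Is there a local rule that finds a nearly best perceptron in polynomial
time, whatever the teacher is?}

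The difficulty is that the generalization error has local minima, separated by
barriers that do not vanish as the number $N$ of inputs grows. On-line Gibbs
learning \cite{KS} was designed for general unlearnable rules, but we know of no
polynomial bound on the time it takes to find the global minimum. For Gaussian
inputs and arbitrary labels, gradient descent on a non-convex loss is known to
reach the best error up to a constant \emph{factor} \cite{DKTZ20,DKTZ22}.

The best error itself, up to an additive $\varepsilon$, has been reached by
algorithms of a different kind. Polynomial regression takes time
$N^{O(1/\varepsilon^2)}$ and does not return a perceptron \cite{KKMS,DKN}.
Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite{DKKTZ} obtained a
perceptron by fitting a polynomial in all the input components, extracting a
subspace from it, and searching that subspace. Tikhonov and Vasilyan \cite{TV}
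reduced the exponent of $N$ in this approach to $O(1/\varepsilon^2)$ and
extended it to machines with several hidden units. A statistical-query
approximation scheme with the same exponent is given in \cite{PTAS}. The
polynomials in \cite{KKMS,DKKTZ,TV} have $N^{\Omega(1/\varepsilon^2)}$
coefficients. A local rule cannot imitate these methods, since it holds a
single vector and observes only one projection of each input.

In this paper we answer the question affirmatively for spherically symmetric
inputs, fixed $\varepsilon$ and large $N$. One explicit local rule, with a number
of restarts independent of $N$, comes within $\varepsilon$ of the best error for
every teacher after $N^{O(1/\varepsilon^2)}$ examples. We prove that no local
rule has an exponent of smaller order. The rule extends to machines with any
fixed number of hidden units, such as committee and parity machines. To our
knowledge these are the first polynomial-time guarantees of global optimality,
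for arbitrary labels, for gradient learning on the student's own weights. We
do not improve the running time of \cite{TV,PTAS}. What is new is that the
memory and the dynamics of the student suffice.

The mechanism is as follows. A random \emph{unit} vector lies in a prescribed
basin away from the equator with probability $e^{-\Omega(N)}$. A vector with
independent components of variance $\sigma^2$, on the other hand, can be shifted
by any unit vector at a cost in probability that does not depend on $N$. So we
may pretend that the initial vector is the best student plus noise of length
$\sigma\sqrt N$. We continue the generalization error off the unit sphere as a
\emph{harmonic} polynomial, which hardly responds to this noise. Weight decay
then removes the noise while the gradient sustains the hidden student. One
scalar is enough to keep track of the length of the hidden student.

Several ingredients have precedents. The polynomial approximation of the step
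function is that of \cite{DKN}. Losses built from orthogonal polynomials appear
in \cite{GLM}, and spherical harmonics are used for single-index teachers in
\cite{JKMS}. Landscape smoothing \cite{DNGL} suppresses the higher harmonics,
whereas our long initial vector amplifies them. Betting on a large component of
a Gaussian vector along a hidden direction is a device from tensor decomposition
\cite{MSS}, and our weight decay is a relative of Oja's normalization \cite{Oja}.
For the lower bound we construct the teacher by duality, as in the
statistical-query bound of \cite{DKPZ}, and control the drift of the overlap, as
was done for gradient descent in \cite{BGJ,BS}.

Section II defines the model and states the theorems. In Sec.~III we introduce
the rule and follow its dynamics from a favorable initial condition. In Sec.~IV
we remove all knowledge of the teacher and prove the upper bounds. The lower
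bound is proved in Sec.~V, and Sec.~VI lists some remaining problems.

\section{THE MODEL SYSTEM}

The input $x$ is uniform on the sphere $|x|^2=N$ in $\R^N$. A \emph{teacher} is
an arbitrary conditional distribution of a label $y=\pm1$ given $x$. Examples
$(x,y)$ are independent. A student $J\in\R^N$ has generalization error
\[
\eg(J)=\Pr\big(y\ne\sgn(J\cdot x)\big),\qquad \emin=\inf_{J\neq0}\eg(J).
\]
Gaussian inputs, or any rotation-invariant inputs that are almost surely
nonzero, reduce to this case by normalizing $x$.

A \emph{local rule} starts from a rotation-invariant random vector. At each step
it takes a new example and sets
\begin{equation}
J\ \longleftarrow\ \phi(u,y)\,J+\psi(u,y)\,x,\qquad u=J\cdot x .
\label{local}
\end{equation}
The functions $\phi,\psi$ are chosen before the example is presented. They may
depend on the past and on random numbers. In place of an example, the rule may
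use an independent uniform vector with an independent random label. Such a
\emph{noise step} allows it to add noise to $J$ or to restart. The AdaTron rule
has $\phi=1$ and $\psi\propto-u\,\Theta(-yu)$, where $\Theta$ is the step
function. Arithmetic on real numbers is taken to be exact.

The teacher of \cite{IN} is $y=\sgn[v(a^2-v^2)]$ with $v=\theta\cdot x$ and
$|\theta|=1$. Its error depends only on the overlap $R=\theta\cdot J/|J|$. For
$a<a_{\rm c1}=\sqrt{2\ln2}$ and $N\to\infty$, the error has a local minimum at
$R_*=-\sqrt{1-a^2/a_{\rm c1}^2}$, and descent from $R=0$ leads there. This minimum
is global for $a<a_{\rm c2}$ and is a trap for $a_{\rm c2}<a<a_{\rm c1}$. Thus even
the exact gradient of $\eg$ does not solve the problem. Our first theorem
covers all widths and all other teachers at once.

\begin{theorem}\label{thm1}
There is an absolute constant $C$ with the following property. For
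$0<\varepsilon\le1/2$ and $N\ge N_0(\varepsilon)$ there is an explicit local rule,
depending only on $N$ and $\varepsilon$, which for every teacher stops within
$N^{C/\varepsilon^2}$ steps and, with probability at least $0.99$, ends with
\[
\eg(J)\le\emin+\varepsilon .
\]
The rule consists of at most $\exp(\varepsilon^{-C})$ runs of stochastic gradient
ascent with weight decay, each followed by a count of errors. Apart from the
current example, its only variables are $J$ and a fixed number of scalars.
\end{theorem}

Next fix a Boolean function $\mathcal G:\{\pm1\}^K\to\{\pm1\}$, for instance
majority or parity. A \emph{$K$-unit machine} has output
\[
\mathcal G\big(\sgn(J_1\cdot x-b_1),\dots,\sgn(J_K\cdot x-b_K)\big).
\]
For these students $\emin$ is the infimum of the error over all $J_i$ and $b_i$.

\begin{theorem}\label{thm2}
There is an absolute constant $C$ with the following property. For
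$0<\varepsilon\le1/2$ and $N\ge N_0(K,\varepsilon)$ there is an explicit on-line
rule which, for every teacher, returns with probability at least $0.99$ a
$K$-unit machine with error at most $\emin+\varepsilon$. It uses at most
$N^{CK^2\varepsilon^{-2}\ln(1/\varepsilon)}$ examples, in at most
$\exp[(K/\varepsilon)^C]$ runs of stochastic gradient ascent with weight decay.
Apart from the current example, it stores one $N\times K$ weight matrix and a
number of scalars independent of $N$.
\end{theorem}

\begin{theorem}\label{thm3}
There is an absolute constant $c>0$ with the following property. For
$0<\varepsilon\le1/45$ and large $N$ there is a deterministic teacher
$y=f(\theta\cdot x)$, where $f$ has $O(\varepsilon^{-2})$ sign changes, on which
every local rule has $\eg(J)>\emin+\varepsilon$ throughout its first
$N^{c/\varepsilon^2}$ steps, with probability tending to one as $N\to\infty$.
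This holds uniformly over local rules, even if $\phi,\psi$ are chosen with
knowledge of $\theta$ and of the entire past.
\end{theorem}

Theorems \ref{thm1} and \ref{thm3} give the worst-case learning curve of local
rules. With $p=N^\kappa$ steps, $\kappa$ large and fixed, and $N\to\infty$, the
smallest excess error that can be guaranteed for all teachers is of order
$\kappa^{-1/2}=(\ln N/\ln p)^{1/2}$.

\section{LEARNING DYNAMICS}

We treat all $K$ together. The simple perceptron is the case $K=1$,
$S=\sgn$ of what follows. For vectors, matrices and tensors, $|\cdot|$ and
$\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product of the
arrays of entries. The operator norm is $\|\cdot\|$.

Fix $0<\tau<1/10$, a measurable function $S:\R^K\to[-1,1]$, and a polynomial $q$
of degree at most $D$, where $D\ge1$, such that
\begin{equation}
\E|S(z)-q(z)|\le\tau,\qquad \E\,q(z)^2\le9
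\label{approx}
\end{equation}
for a standard Gaussian $z\in\R^K$. Call an $N\times K$ matrix $W$ a \emph{frame}
if $W^TW=I$. We wish to maximize
\[
\cC(W)=\E\big[y\,S(W^Tx)\big]
\]
over frames. When $S=\pm1$, the generalization error is $(1-\cC)/2$. In this
section constants $C$ and terms $o(1)$, as $N\to\infty$, may depend on
$K,\tau,S,q$ and $D$. They never depend on the teacher.

\subsection{Harmonic continuation of the error}

Let $Y_k(x)$ be the orthogonal projection of $x^{\otimes k}/\sqrt{k!}$ on the
symmetric traceless tensors of order $k$. For arbitrary tensors $B_k$ of order $k$,
\begin{equation}
\E\Big(\sum_k\langle Y_k(x),B_k\rangle\Big)^2\le\sum_k|B_k|^2 .
\label{bessel}
\end{equation}
To see this, we may assume that the $B_k$ are symmetric and traceless. For a
standard Gaussian $\zeta\in\R^N$, Wick's formula gives
$\E\langle B_k,\zeta^{\otimes k}\rangle\langle B_l,\zeta^{\otimes l}\rangle
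=\delta_{kl}\,k!\,|B_k|^2$, because pairings within one tensor are traces.
Now write $\zeta=|\zeta|x/\sqrt N$, with $|\zeta|$ independent of $x$, and use
$\E|\zeta|^{2k}\ge N^k$.

The teacher enters through the symmetric traceless tensors $T_k=\E[y\,Y_k(x)]$,
$k\le D$. Taking $B_k=T_k$ in (\ref{bessel}) and applying the Cauchy--Schwarz
inequality gives
\begin{equation}
\sum_k|T_k|^2\le1 .
\label{Tnorm}
\end{equation}

Expand $q$ in Hermite tensors as
$q(z)=\sum_{k\le D}\langle c_k,{\rm He}_k(z)\rangle/\sqrt{k!}$. The $c_k$ are
symmetric tensors on $\R^K$, and $\sum_k|c_k|^2=\E q^2\le9$. For \emph{any}
$N\times K$ matrix $W$, define
\begin{equation}
Z(W,x)=\sum_{k\le D}\langle Y_k(x),W^{\otimes k}c_k\rangle,\qquad
F(W)=\E[y\,Z(W,x)]=\sum_{k\le D}\langle T_k,W^{\otimes k}c_k\rangle .
\label{ZF}
\end{equation}
Since the $T_k$ are traceless, $F$ is harmonic. The classical formula for the
traceless part of $x^{\otimes k}$, which is the explicit form of the Gegenbauer
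polynomials, gives
\begin{equation}
Z(W,x)=\sum_{k\le D}\sum_{j\le k/2}
\frac{(-1)^j\sqrt{k!}\;\omega_{kj}}{2^j\,j!\,(k-2j)!}\,
\big\langle c_k,\Omega^{\otimes j}\otimes u^{\otimes(k-2j)}\big\rangle,
\qquad
\omega_{kj}=\prod_{i=1}^j\frac{N}{N+2k-2-2i},
\label{explicit}
\end{equation}
where $u=W^Tx$ and $\Omega=W^TW$. Thus $Z$ is a known function of the internal
potentials and of the Gram matrix of the weights.

Let $\cB$ be the convex set $\{M\in\R^{N\times K}:\|M\|^2\le1+1/D\}$. On $\cB$ we
have $\|M\|^k\le2$ for $0\le k\le D$.

\begin{lemma}\label{lem1}
For every frame $W$, $|F(W)-\cC(W)|\le\tau+o(1)$. For $M\in\cB$ and any
$N\times K$ matrix $V$,
\[
|F(M)|\le6,\qquad |\langle\nabla F(M),V\rangle|\le6D\|V\|,\qquad
|\nabla^2F(M)[V,V]|\le6D^2\|V\|^2 .
\]
\end{lemma}

\begin{proof}
For a frame, $\Omega=I$. If the $\omega_{kj}$ were equal to one,
(\ref{explicit}) would be the Hermite expansion of $q(u)$, and
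$\omega_{kj}\to1$ as $N\to\infty$. The law of $u$ does not depend on the frame.
It tends to the standard Gaussian law in total variation, with bounded moments
of every order. Hence $\E|Z(W,x)-S(u)|\le\tau+o(1)$, which gives the first claim.
The other claims follow by differentiating (\ref{ZF}), using
$|(V_1\otimes\dots\otimes V_k)c_k|\le|c_k|\prod_i\|V_i\|$ and
$\sum_k|T_k||c_k|\le3$.
\end{proof}

\subsection{The learning rule}

Define the following constants, none of which depends on $N$:
\begin{equation}
\delta=\frac{\tau}{K},\quad \eta=\frac{\tau}{D},\quad \beta=\frac{52}{\eta^2},\quad
A=240D^2\sqrt{2KD},\quad \sigma=\frac{\delta^2}{12\beta A}.
\label{constants}
\end{equation}
The learning rate and the length of a run are
\[
g=N^{-D-1},\qquad n_*=\Big\lceil\frac{\ln N}{g\delta}\Big\rceil .
\]
Besides $W$, the student keeps a symmetric $K\times K$ matrix $Q$, which sets
the weight decay
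\[
\Lambda(Q)=\delta I+\beta\,(Q-I)_+ .
\]
Here $(\cdot)_+$ replaces negative eigenvalues by zero. It is the projection on
the cone of positive semidefinite matrices, so it is $1$-Lipschitz for $|\cdot|$
and is the gradient of $\frac12|(\cdot)_+|^2$. A \emph{run} has three stages.

\begin{enumerate}
\item Set $W_0=\sigma G$ and $Q_0=I$, where $G$ is an $N\times K$ matrix of
independent standard Gaussians.
\item For $0\le n<n_*$, take a new example $(x,y)$ and put
\begin{equation}
\begin{aligned}
H_n&=y\,\nabla_WZ(W_n,x), &\widetilde W&=W_n+gH_n,\qquad P_n=I-g\Lambda(Q_n),\\
W_{n+1}&=\widetilde WP_n, &
Q_{n+1}&=P_n\big(Q_n+\widetilde W^T\widetilde W-W_n^TW_n\big)P_n .
\end{aligned}
\label{rule}
\end{equation}
\item With $W=W_{n_*}$ and a new Gaussian matrix $G'$, put
\[
\widehat W=W+N^{-1/2}G'(I-W^TW)_+^{1/2}.
\]
This matrix has full rank almost surely. Return the frame
$U=\widehat W(\widehat W^T\widehat W)^{-1/2}$.
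\end{enumerate}

For $K=1$, write $J$ for $W$. By (\ref{explicit}), the update is
\[
J\ \longleftarrow\ \big[1-g\Lambda(Q)\big]
\Big[J+gy\Big(\frac{\partial Z}{\partial u}\,x
+2\frac{\partial Z}{\partial\Omega}\,J\Big)\Big],\qquad \Omega=|J|^2,
\]
which is of the form (\ref{local}). The scalar $Q$ is updated as if it were
$|J|^2$, but it starts at $1$, whereas $|J|^2$ starts near $\sigma^2N$. Stages 1
and 3 are noise steps. Stage 3 restores unit length by adding a random vector.
It supplies the component orthogonal to the teacher when, as at $R=R_*$, the best
student needs one.

\subsection{Insensitivity to the random part}

The matrix $\sigma G$ has norm of order $\sqrt N$. The next lemma shows that its
effect on $F$ is nevertheless only of order $\sigma$.

\begin{lemma}\label{lem2}
With probability at least $0.99$ over $G$, the following holds simultaneously
for all $M\in\cB$ and all $K\times K$ matrices $\Sigma$ with
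$s=\|\Sigma\|\le1/A$:
\begin{gather*}
|F(M+G\Sigma)-F(M)|\le As,\qquad
|\nabla F(M+G\Sigma)-\nabla F(M)|\le As,\\
|G^T\nabla F(M+G\Sigma)|\le A .
\end{gather*}
\end{lemma}

\begin{proof}
Let $T_{k,i}$ be the tensor obtained from $T_k$ by applying $G^T$ to $i$ of its
indices. Compute $\E|T_{k,i}|^2$ by Wick's formula. Pairings within one copy of
$T_k$ are traces and vanish. Each of the $i!$ remaining pairings contributes at
most $K^i|T_k|^2$. Hence $\E|T_{k,i}|^2\le(KD)^i|T_k|^2$.

Put $r=\sqrt{2KD}$. By (\ref{Tnorm}), the sum
$\sum_{i\ge1}r^{-2i}\sum_k|T_{k,i}|^2$ has mean at most one. With probability at
least $0.99$ it is at most $100$, and then
$\sum_k|T_{k,i}|^2\le100\,r^{2i}$ for all $i\ge1$. By the symmetry of $T_k$ and $c_k$,
\[
F(M+G\Sigma)-F(M)=\sum_{i\ge1}\sum_{k=i}^{D}\binom ki
\big\langle T_{k,i},(\Sigma^{\otimes i}\otimes M^{\otimes(k-i)})c_k\big\rangle .
\]
By the Cauchy--Schwarz inequality in $k$, the $i$th term is at most
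$60(Drs)^i$ in absolute value. In the same way, its gradient in $M$ has norm at
most $60D(Drs)^i$, and its gradient in $\Sigma$ has norm at most
$60\,i\,Dr\,(Drs)^{i-1}$. Since $Drs\le1/2$, the three sums over $i$ are at most
$120Drs$, $120D^2rs$ and $240Dr$. The gradient in $\Sigma$ of the left side is
$G^T\nabla F(M+G\Sigma)$, and $A=240D^2r$.
\end{proof}

\subsection{Favorable initial condition}

\begin{proposition}\label{prop1}
Let $W^*$ be any frame, and start the run from $W_0=W^*+\sigma G$ and $Q_0=I$.
For all large $N$, uniformly in the teacher and in $W^*$, the result satisfies
$\cC(U)\ge\cC(W^*)-8\tau$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
Condition on a matrix $G$ that satisfies Lemma \ref{lem2} and
$\|G\|\le2\sqrt N$. This has probability at least $0.99-o(1)$.

\emph{The hidden student.} Define
\[
M_0=W^*,\quad M_{n+1}=(M_n+gH_n)P_n,\qquad
\Sigma_0=\sigma I,\quad\Sigma_{n+1}=\Sigma_nP_n .
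\]
Then $W_n=M_n+G\Sigma_n$. The student does not know $M_n$, but $Q_n$ estimates
its Gram matrix. Indeed, $\Delta_n=Q_n-M_n^TM_n$ satisfies $\Delta_0=0$ and, by
(\ref{rule}),
\begin{equation}
\Delta_{n+1}=P_n\big[\Delta_n+g(B_n+B_n^T)\big]P_n,\qquad B_n=\Sigma_n^TG^TH_n .
\label{Delta}
\end{equation}

Let $\nu$ be the first $n$ at which $\|M_n\|^2>1+\eta$ or $|\Delta_n|>1$, and put
$\nu_*=\min(\nu,n_*)$. For $n<\nu$ the eigenvalues of $\Lambda(Q_n)$ lie in
$[\delta,\delta+2\beta]$. For large $N$ it follows that $\|P_n\|\le1-g\delta$, and
\begin{equation}
s_n:=\|\Sigma_n\|\le\sigma(1-g\delta)^n\qquad(n\le\nu).
\label{decay}
\end{equation}
In particular, Lemma \ref{lem2} applies to $(M_n,\Sigma_n)$ for $n<\nu$, and
$\|W_n\|\le\sqrt N$.

\emph{Sampling noise.} Denote by a bar the mean over the current example, so
that $\bar H_n=\nabla F(W_n)$. For a fixed matrix $V$,
\[
\langle H_n,V\rangle=y\sum_{k\ge1}k\,
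\big\langle Y_k(x),(V\otimes W_n^{\otimes(k-1)})c_k\big\rangle .
\]
By (\ref{bessel}), its mean square is at most $9D^2N^{D-1}\|V\|^2$ for $n<\nu$.
We sum this bound over the $NK$ entries of $H_n$ and the $K^2$ entries of
$G^TH_n$. This shows that
\begin{equation}
X_n:=1+|H_n|^2+|G^TH_n|^2\quad\mbox{satisfies}\quad\bar X_n\le CN^D\qquad(n<\nu).
\label{X}
\end{equation}

\emph{A Lyapunov function.} Let
\[
\cL(M)=\frac\delta2|M|^2+\frac\beta4\big|(M^TM-I)_+\big|^2-F(M),\qquad
\nabla\cL(M)=M\Lambda(M^TM)-\nabla F(M).
\]
By Lemma \ref{lem1}, $\nabla\cL$ is bounded and Lipschitz on $\cB$, with constants
independent of $N$. For $n<\nu$ we have $|M_{n+1}-M_n|\le Cg\sqrt{X_n}$ and
\[
M_{n+1}-M_n=g\big[-\nabla\cL(M_n)+\rho_n\big]+g(H_n-\bar H_n)-g^2H_n\Lambda(Q_n),
\]
where
\[
\rho_n=\nabla F(W_n)-\nabla F(M_n)-M_n\big[\Lambda(Q_n)-\Lambda(M_n^TM_n)\big].
\]
Lemma \ref{lem2} gives $|\rho_n|\le As_n+2\beta|\Delta_n|$. We use
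$\langle\nabla\cL,-\nabla\cL+\rho_n\rangle\le|\rho_n|^2/4$. Provided that
$M_{n+1}\in\cB$, Taylor's formula yields
\begin{equation}
\cL(M_{n+1})-\cL(M_n)\le g\Big(\frac{A^2s_n^2}{2}+2\beta^2|\Delta_n|^2\Big)
+g\langle\nabla\cL(M_n),H_n-\bar H_n\rangle+Cg^2X_n .
\label{dL}
\end{equation}

Lemma \ref{lem2} also gives $|\bar B_n|\le As_n$. We square (\ref{Delta}) and use
$4As_n|\Delta_n|\le\frac\delta2|\Delta_n|^2+\frac8\delta A^2s_n^2$ to obtain
\begin{equation}
|\Delta_{n+1}|^2-|\Delta_n|^2\le
g\Big(\frac{8A^2s_n^2}{\delta}-\frac\delta2|\Delta_n|^2\Big)
+4g(1-g\delta)\langle\Delta_n,B_n-\bar B_n\rangle+4g^2X_n .
\label{dD}
\end{equation}
Put $\mu=4\beta^2/\delta$ and $\Phi_n=\cL(M_n)+\mu|\Delta_n|^2$. When
(\ref{dL}) and $\mu$ times (\ref{dD}) are added, the terms in $|\Delta_n|^2$
cancel, and
\begin{equation}
\Phi_{n+1}-\Phi_n\le\frac{33\beta^2A^2}{\delta^2}\,g\,s_n^2+g\,\xi_n+Cg^2X_n .
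\label{dPhi}
\end{equation}
Here
$\xi_n=\langle\nabla\cL(M_n),H_n-\bar H_n\rangle
+4\mu(1-g\delta)\langle\Delta_n,B_n-\bar B_n\rangle$
is a martingale difference. Its conditional variance is at most $CN^D$ for $n<\nu$.

\emph{The run does not leave the region.} We have $n_*g^2N^D=O(N^{-1}\ln N)$.
By (\ref{X}), Markov's inequality and Doob's inequality, with probability $1-o(1)$,
\[
g^2\sum_{n<\nu_*}X_n\le N^{-1/2},\qquad
\max_{m\le\nu_*}\Big|g\sum_{n<m}\xi_n\Big|\le N^{-1/4}.
\]
On this event every step of $M_n$ before $\nu_*$ has size $o(1)$. As
$\eta<1/(10D)$, it follows that $M_{n+1}\in\cB$ for all $n<\nu_*$. So we may sum
(\ref{dPhi}). By (\ref{decay}), $g\sum_{n<\nu_*}s_n^2\le\sigma^2/\delta$, and by
(\ref{constants}), $33\beta^2A^2\sigma^2/\delta^3\le\tau/4$. Since
$\Phi_0=\tau/2-F(W^*)$, we obtain $\Phi_{\nu_*}\le\tau-F(W^*)$ for large $N$.
With $M=M_{\nu_*}$, this implies
\begin{equation}
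\frac\beta4\big|(M^TM-I)_+\big|^2+\mu|\Delta_{\nu_*}|^2\le\tau+F(M)-F(W^*)<13 .
\label{trap}
\end{equation}
Hence $\|M\|^2\le1+\eta$ and $|\Delta_{\nu_*}|<1$. Therefore $\nu>n_*$ and
$M=M_{n_*}$. The left side of (\ref{trap}) is nonnegative, so
$F(M)\ge F(W^*)-\tau$.

\emph{The last stage.} By (\ref{decay}), $s_{n_*}\le\sigma/N$, and so
$W=W_{n_*}$ satisfies $\|W-M\|=o(1)$. In particular $W\in\cB$ and
$F(W)=F(M)+o(1)$. With probability at least $0.99$, Lemma \ref{lem2} holds for
$G'$, and then $F(\widehat W)=F(W)+o(1)$. With probability $1-o(1)$ we also have
$G'^TG'/N=I+o(1)$ and $W^TG'/\sqrt N=o(1)$, so that
\[
\widehat W^T\widehat W=I+(W^TW-I)_++o(1).
\]
Thus $\widehat W\in\cB$ and $\|U-\widehat W\|\le\eta/2+o(1)$. By
Lemma \ref{lem1},
\[
F(U)\ge F(\widehat W)-3D\eta-o(1)\ge F(W^*)-4\tau-o(1),
\]
and therefore $\cC(U)\ge\cC(W^*)-6\tau-o(1)$. All the events used hold together
with probability at least $0.98-o(1)$.
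\end{proof}

\section{PARAMETER-FREE OPTIMIZATION}

The initial condition of Proposition \ref{prop1} contains the answer $W^*$. The
rule itself does not, because $Q_0=I$ for every frame. We now show that the
purely random initial condition is nearly as good.

\subsection{Random initial condition}

\begin{proposition}\label{prop2}
For all large $N$, every teacher and every frame $W^*$, a run started from
$W_0=\sigma G$ satisfies $\cC(U)\ge\cC(W^*)-8\tau$ with probability at least
\[
\pi_0=\tfrac14\exp(-K/\sigma^2),\qquad\mbox{where}\quad
K/\sigma^2=O(K^6D^9\tau^{-8})
\]
with an absolute implied constant.
\end{proposition}

\begin{proof}
Let $\Pr$ and $\Pr^*$ be the laws of the run started from $\sigma G$ and from
$W^*+\sigma G$. They differ only in the law of $W_0$. Their likelihood ratio is
\[
\ell=\exp\Big(\frac{\langle W^*,W_0\rangle}{\sigma^2}-\frac{K}{2\sigma^2}\Big),
\qquad\E\,\ell^2=e^{K/\sigma^2}.
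\]
For the event $\mathcal E$ in question, Proposition \ref{prop1} and the
Cauchy--Schwarz inequality give
$\frac12\le\Pr^*(\mathcal E)\le[\Pr(\mathcal E)\,e^{K/\sigma^2}]^{1/2}$.
The estimate of $K/\sigma^2$ follows from (\ref{constants}).
\end{proof}

Every measurable $S$ with values in $[-1,1]$ satisfies (\ref{approx}) for some
truncation $q$ of its Hermite series. So the proposition applies to the first
layer of any network with bounded output and $K$ orthonormal first-layer units.

\subsection{Simple perceptron}

\begin{proof}[Proof of Theorem \ref{thm1}]
Take $K=1$, $S=\sgn$ and $\tau=\varepsilon/14$. We use the following result,
stated in \cite[Theorem 3.2]{TV} and based on \cite{DKN}: for $0<\tau<1/10$ there
is a polynomial $q$ of degree $O(\tau^{-2})$ with $\E|\sgn(z)-q(z)|\le\tau$ and
$\E q(z)^2\le5$. Thus (\ref{approx}) holds with $D=O(\varepsilon^{-2})$.

Call a run \emph{good} if its result has error at most $\emin+5\tau$. Apply
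Proposition \ref{prop2} to a unit vector $W^*$ with error at most $\emin+\tau$.
It shows that each run is good with probability at least $\pi_0$.

It remains to select a run without storing a second vector. Let
$m=\lceil6/\pi_0\rceil$. After each run, measure the error of its result on
$\lceil\tau^{-2}\ln(40m)\rceil$ new examples. Make a first series of $m$ runs, and
remember only the smallest measured error $e$. Then make a second series of at
most $m$ runs, and stop at the first whose measured error is at most $e+7\tau$.

For the analysis, imagine that both series are completed. Each contains a good
run except with probability $\exp(-6)$. By Hoeffding's inequality, all $2m$
measurements are accurate to within $\tau$ except with probability $0.0025$. The
total probability of these exceptions is below $0.01$. Outside them,
\[
\emin-\tau\le e\le\emin+6\tau .
\]
A good run in the second series has measured error at most
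$\emin+6\tau\le e+7\tau$, so some run is accepted. The accepted run has true
error at most $e+8\tau\le\emin+\varepsilon$.

The number of runs is at most $2m\le\exp(\varepsilon^{-C})$, and the total number
of steps is at most $N^{D+2}$ for large $N$. Besides $J$, the variables are $Q$,
$e$ and a few counters.
\end{proof}

\subsection{Machines with hidden units}

\begin{proof}[Proof of Theorem \ref{thm2}]
Again let $\tau=\varepsilon/14$. Choose a frame $W$ whose span contains
$J_1,\dots,J_K$. The machine then has the form $S(W^Tx)$, where
\[
S(z)=\mathcal G\big(\sgn(v_1\cdot z-b_1),\dots,\sgn(v_K\cdot z-b_K)\big)
\]
with unit vectors $v_i\in\R^K$ and thresholds $b_i\in[-\infty,\infty]$.
Conversely, every such pair $(S,W)$ is a machine. Round the $v_i$ and $b_i$ to
grids of mesh proportional to $\tau/K$, and truncate the thresholds at
$O(\sqrt{\ln(K/\tau)})$. This gives a family $\mathcal S$ of
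$(K/\tau)^{O(K^2)}$ functions that approximates every $S$ to within $\tau$ in
Gaussian $L^1$ norm. The law of $W^Tx$ tends to the Gaussian law in total
variation. So for large $N$, whatever the teacher, some $S\in\mathcal S$ and some
frame $W^*$ have error at most $\emin+\tau$.

We verify (\ref{approx}) by the noise-sensitivity argument of \cite{KOS,PSW}.
Let $z,z'$ be standard Gaussian vectors with correlation $\lambda=\cos(\tau/K)$.
A threshold unit takes different values at $z$ and $z'$ with probability at most
$\arccos(\lambda)/\pi$. Therefore $S_\lambda(z)=\E[S(z')\mid z]$ satisfies
$\E|S-S_\lambda|\le2\tau/\pi$. Let $q$ be the Hermite series of $S_\lambda$
truncated at degree $D=\lceil2K^2\tau^{-2}\ln(3/\tau)\rceil$. Then $\E q^2\le1$ and
$\E|S_\lambda-q|\le\lambda^D\le\tau/3$, so (\ref{approx}) holds.

Now proceed as for Theorem \ref{thm1}, but let each series contain
$\lceil6/\pi_0\rceil$ runs for each $S\in\mathcal S$. Let $m$ be the total length
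of a series. Proposition \ref{prop2}, applied to the pair $(S,W^*)$ above, shows
that each series contains a good run except with probability $\exp(-6)$. The
selection argument is unchanged. We have $2m\le\exp[(K/\varepsilon)^C]$, and at
most $N^{D+2}$ examples are used for large $N$.
\end{proof}

\section{NECESSARY NUMBER OF EXAMPLES}

In this section $\theta$ is a fixed unit vector and $v=\theta\cdot x$. Constants
$C$ may depend on the integer $k$ below, but not on $N$ or on the rule.

\subsection{A teacher with several reversed wedges}

\begin{lemma}\label{lem3}
Let $k\ge2$. For large $N$ there is a function $f$ with values $\pm1$ and at most
$2k$ sign changes such that
\[
\E[v^jf(v)]=0\quad(0\le j<k),\qquad \E[f(v)\sgn(v)]\ge\frac1{7\sqrt k}.
\]
\end{lemma}

\begin{proof}
Let $q$ minimize $\E|\sgn(v)-q(v)|$ over polynomials of degree less than $k$, and
call the minimum $e_N$. A small positive multiple of $v$ shows that $e_N<1$, so
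$q$ is not a constant $\pm1$. Hence $\sgn(v)-q(v)$ has finitely many zeros. Put
$f=\sgn(\sgn(v)-q(v))$, which changes sign at most $2k$ times. Differentiating at
the minimum gives $\E[v^jf]=0$ for $j<k$. Consequently
$\E[f\sgn(v)]=\E[f\,(\sgn(v)-q)]=e_N$.

The minimizers satisfy $\E|q|\le2$, so their coefficients are bounded as
$N\to\infty$. By compactness and Fatou's lemma, it suffices to prove
$\E|\sgn(z)-q(z)|\ge0.15/\sqrt k$ for a standard Gaussian $z$, whenever
$\deg q<k$ and $\E|q(z)|\le2$. We test against $\sin\lambda z$ with
$\lambda=5\sqrt k$. First,
\[
\E[\sgn(z)\sin\lambda z]=\sqrt{\frac2\pi}\,e^{-\lambda^2/2}\int_0^\lambda e^{t^2/2}dt
\ge\sqrt{\frac2\pi}\,\frac{1-e^{-\lambda^2/2}}{\lambda}\ge\frac{0.159}{\sqrt k}.
\]
Second, hypercontractivity gives $\|q\|_4\le3^{k/2}\|q\|_2$ for the Gaussian
$L^p$ norms. By H\"older's inequality, $\|q\|_2\le3^k\|q\|_1\le2\cdot3^k$. The
squared Hermite coefficients of $\sin\lambda z$ are at most
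$e^{-\lambda^2}\lambda^{2j}/j!$, and their sum over $j<k$ is at most
$2^ke^{-\lambda^2/2}$. Thus
\[
|\E[q(z)\sin\lambda z]|\le2\big(3\sqrt2\,e^{-25/4}\big)^k\le\frac{0.001}{\sqrt k}.
\]
Subtracting the two estimates proves the claim.
\end{proof}

For $k=2$ one may take $q(v)=v/a$. Then $f$ is the reversed wedge of \cite{IN},
and its width tends to $a_{\rm c1}$. The next lemma shows that a student with
small overlap receives almost no signal from the teacher $f$.

\begin{lemma}\label{lem4}
Let $w$ be a unit vector whose overlap $R=w\cdot\theta$ satisfies
$|R|\le N^{-1/4}$, and put $u=w\cdot x$. For every measurable $\chi$ with
$|\chi|\le1$ and every $0\le j<k$,
\[
\big|\E[\chi(u)\,v^jf(v)]\big|\le CN^{-(k-j)/8}.
\]
\end{lemma}

\begin{proof}
Let $r=N^{1/8}$. The event $|u|>r$ has probability at most $2e^{-r^2/2}$, and
its contribution is negligible. So assume that $\chi$ vanishes there. The
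conditional density of $u$ given $v$ is
\[
\frac{c_N}{\sqrt d}\Big(1-\frac{(u-Rv)^2}{d}\Big)^{(N-4)/2},\qquad
d=(1-R^2)(N-v^2),\quad c_N\le\sqrt N .
\]
For real $|u|\le r$ and \emph{complex} $|v|\le r$, we have
$d=N(1+O(N^{-1/2}))$ and $(u-Rv)^2=u^2+O(1)$. The density is therefore analytic
in $v$ on this disc, with modulus at most $Ce^{-u^2/2}$. It follows that
$h(v)=\E[\chi(u)\mid v]$ extends to an analytic function on the disc, bounded by $C$.

Let $h_0$ be the Taylor polynomial of $h$ at zero of degree $k-j-1$. Its $i$th
coefficient is at most $Cr^{-i}$. Then $|h(v)-h_0(v)|\le C|v/r|^{k-j}$ for all real
$v$ in the support. Inside the disc this is the Schwarz lemma, and outside it
follows from $|h|\le1$. Since $v^jh_0(v)$ is orthogonal to $f$,
\[
\big|\E[h(v)v^jf(v)]\big|\le Cr^{-(k-j)}\,\E|v|^k\le CN^{-(k-j)/8}.\qedhere
\]
\end{proof}

\subsection{Evolution of the overlap}

\begin{proof}[Proof of Theorem \ref{thm3}]
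Let $l=\lfloor(45\varepsilon)^{-2}\rfloor\ge1$ and $k=10l$, and take the teacher
$y=f(v)$ of Lemma \ref{lem3}. Let $w$ be the direction of the student and
$R=w\cdot\theta$. If $J$ vanishes, we let $w$ keep its previous value. Because
$|x|$ is fixed, the length of the updated vector in (\ref{local}) is a function
of $u=w\cdot x$ and $y$. The new direction can therefore be written as
\[
w'=\phi(u,y)\,w+\psi(u,y)\,x=w\cos\omega+e\sin\omega
\]
with new functions $\phi,\psi$. Here $\omega=\omega(u,y)$, and $e$ is the unit
vector along the part of $x$ orthogonal to $w$. Write $R'=w'\cdot\theta$. All
expectations in the next two paragraphs are conditional on the past.

Suppose first that the label is an independent random sign, as in a noise step.
Then $e$ is uniform and independent of $\omega$, and
$R'=R\cos\omega+\sqrt{1-R^2}\,t\sin\omega$. The variable $t$ is symmetric, with
$\E t^{2i}\le(2i-1)!!/(N-1)^i$. Since
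$\binom{2l}{2i}(2i-1)!!\le\binom li(2l)^i$, the binomial theorem gives
\begin{equation}
\E R'^{\,2l}\le\E\Big(R^2\cos^2\omega+\frac{2l}{N-1}\sin^2\omega\Big)^l
\le R^{2l}+CN^{-l}.
\label{null}
\end{equation}

Now let the label be $f(v)$, and suppose that $|R|\le N^{-1/4}$. Let
$R'_\pm=\phi(u,\pm1)R+\psi(u,\pm1)v$ be the new overlaps for the two possible
labels. The mean of $R'^{\,2l}$ exceeds its value for a random label by
\[
\tfrac12\,\E\big[f(v)\big((R'_+)^{2l}-(R'_-)^{2l}\big)\big].
\]
The event $|u|>\sqrt N/2$ contributes an exponentially small amount, because
$|R'_\pm|\le1$. Outside this event, the identity
$(\phi+\psi u)^2+\psi^2(N-u^2)=1$ gives $|\phi|,|\psi|\le2$. There
$(R'_\pm)^{2l}$ is a polynomial in $v$ of degree at most $2l$, whose coefficients
are bounded functions of $u$. By Lemma \ref{lem4} the excess is at most
$CN^{-(k-2l)/8}=CN^{-l}$. Hence $\E R'^{\,2l}\le R^{2l}+CN^{-l}$ holds for both
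kinds of step.

Stop the process when $|R|$ first exceeds $N^{-1/4}$. Initially
$\E R^{2l}\le CN^{-l}$, so after $p$ steps the stopped process has
$\E R^{2l}\le C(p+1)N^{-l}$. By Markov's inequality, it has been stopped with
probability at most $C(p+1)N^{-l/2}$. This tends to zero for $p\le N^{l/3}$, and
$l/3\ge c/\varepsilon^2$.

As long as $|R|\le N^{-1/4}$, Lemma \ref{lem4} with $j=0$ and $\chi=\sgn$ gives
$\eg=\frac12-o(1)$. The zero vector has error $\frac12$, since $\E f=0$. On the
other hand, the student $\theta$ has error at most
$\frac12-1/(14\sqrt{10l})$ by Lemma \ref{lem3}. Since
$1/(14\sqrt{10l})>1/(45\sqrt l)\ge\varepsilon$, the theorem follows.
\end{proof}

\section{CONCLUSION}

For spherically symmetric inputs and large $N$, a simple perceptron can come
within any fixed $\varepsilon$ of its best generalization error, on every rule,
by local on-line updates and restarts. The worst-case number of steps is
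$N^{\Theta(1/\varepsilon^2)}$. In particular one rule, which contains no parameter
of the teacher, works for reversed wedges of every width, including the range
$a<a_{\rm c2}$ left open in \cite{IN}. The same dynamics finds a nearly optimal
machine with any fixed number of hidden units.

Inoue and Nishimori observed that the length of the weight vector affects the
prefactor of the AdaTron learning curve. Here the length decides which minimum
is found. Starting at length of order $\sqrt N$ raises the probability of a
favorable initial condition from $e^{-\Omega(N)}$ to a constant. The price is
sampling noise, which is only polynomial in $N$.

The rule is not practical as it stands. The number of restarts is very large, we
have not estimated $N_0$, and particular teachers can be learned much faster by
special rules. It would be interesting to replace the restarts by a single
annealed trajectory, and to find the constant in the exponent. Another open
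problem is the case of inputs without spherical symmetry, for which the harmonic
continuation has no obvious counterpart.

\end{document}
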